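# Sharp Converse Theorems for Probabilistic Controlled Invariant Sets of Linear MDPs and Their Synthesis from Rollouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven methods for probabilistic controlled invariant sets (PCIS) guarantee that the returned set is valid, but not that it is nonempty. For linear MDPs with feature dimension $d$, we determine when a nonempty PCIS must exist and how much closed-loop data is needed to find one. We first prove a converse theorem: a state whose failure probability over $dN$ steps can be held below $\frac12(\epsilon/3)^{2d-1}$ lies in an $(N,\epsilon)$-PCIS, namely one of $d$ explicit sublevel sets. The exponent $2d-1$ is optimal. We then show that, for fixed $d$, certifying any nonempty PCIS from rollouts takes $\epsilon^{-2d+O(1)}$ transitions. This many can be necessary even for a plant that never fails, and one safe run of such a length suffices under any behavior policy. Finally, the exponential cost disappears when invariance is relaxed to recurrence, which yields a shield with the same failure rate. One safe run of length $\widetilde O(d^5/\epsilon)$ then suffices, and a polynomial-time least-squares algorithm needs $\widetilde O(d^5/\epsilon^2)$. No coverage condition, seed set, sample splitting, or lattice is used.

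## I. Introduction

A shield protects a reinforcement learning (RL) agent by overriding actions that would endanger the system [1]. One way to build a shield is from a *probabilistic controlled invariant set* (PCIS) [2]. This is a set of safe states, from each of which some controller stays in the set for $N$ steps with probability at least $1-\epsilon$. Hashimoto et al. [3] asked whether such a set can be obtained, and then enlarged, from the transitions recorded during learning. For linear Markov decision processes (MDPs) [4], they gave a least-squares recursion and a hold-out test that accepts an invalid set only with small probability.

The empty set always passes this test, so two questions remain. If the plant *can* be operated safely for a long time, must it have a nonempty PCIS? If it *has* been operated safely for a long time, do the data certify one? For general MDPs the answer to both is no. The countdown $x\mapsto x-1$, which is safe while $x>0$, survives arbitrarily long and has no nonempty PCIS for any $\epsilon<1$.

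We prove that for linear MDPs both answers are yes, at a cost exponential in the feature dimension $d$. A PCIS must be valid at its worst boundary state, and discarding that state can expose another. We show that linearity limits the cost of this cascade to exactly $2d-1$ factors of order $\epsilon$. For example, with $d=10$ and $\epsilon=0.01$, there is a plant that never fails and on which every valid method needs more than $10^{26}$ transitions to certify a single state.

We also show how to avoid this cost. Instead of requiring the state to stay in the set, we require it to come back before failing. This changes one scalar nonlinearity in the backward recursion and preserves the failure rate of the shield. Table I compares the two notions.

**Table I.** Results for $N=1$. The lifetime is the largest achievable expected time to failure. Logarithmic factors are omitted in the fourth row.

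| | Invariant set | Recurrent set |
|---|---|---|
| Probability of failure by time $t$ under the shield | $\le\epsilon t$ | $\le\epsilon t$ |
| Lifetime above which a nonempty set exists | $2d(3/\epsilon)^{2d-1}$ | $36d/\epsilon$ |
| Lifetime attainable with no nonempty set | $2(4\epsilon)^{-(2d-1)}$ | $d/(2\epsilon)$ |
| Length of a safe run that suffices to certify a set | $(C/\epsilon)^{2d+3}$ | $Cd^5/\epsilon$ |
| Length that can be necessary | $\frac12(4\epsilon)^{-(2d-1)}$ | $d/(4\epsilon)$ |

**Related work.** The closest converse results are qualitative. Under compactness and continuity assumptions, a positive probability of staying safe forever implies that an almost surely invariant subset exists [5], [6], [7]; see also [2]. These results give no tolerance when the lifetime is finite. For a model with $d$ safe states, an elementary induction gives a converse with exponent $d$. To our knowledge, no quantitative converse in terms of the feature dimension was known. Our theorem can also be read as a stochastic counterpart of finite determination [8]. Barrier certificates [9] bound the failure probability by a function, but their sublevel sets need not be PCISs.

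Data-driven methods such as [10], [11] sample throughout the constraint set, and [12], [13] derive shields from robust models of finite MDPs. We use only the states that the closed loop happens to visit. Replacing invariance by recurrence was proposed for deterministic systems by Shen, Bichuch, and Mallada [14]; see also [15]. What is new here is the sharp stochastic converse and the exponential separation from invariance.

Our estimators use established tools: self-normalized bounds [16], covering of bonus functions [4], pessimistic value iteration [17], uncertainty-weighted regression [18], and a search over self-consistent parameters [19]. Bounds on the total variation and total variance of value functions appear in horizon-free RL [20].

The contributions are the following.

- We prove a converse theorem for PCISs with the optimal exponent, for every horizon $N$ (Theorems 1 and 2).
- We determine the exponent of the number of transitions needed to certify a PCIS from rollouts, up to an additive constant (Theorems 2 and 4).
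- We prove that recurrent sets lose only a factor $\Theta(d)$ relative to the lifetime, and that they can be certified from rollouts at a rate that is optimal in $\epsilon$ up to logarithms (Theorems 3–5).

**Notation.** We write $\mathbf 1_A$ for the indicator of $A$, $[r]_+=\max\{r,0\}$, and $\|v\|_\Lambda^2=v^\top\Lambda v$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The letter $C$ denotes absolute constants that may change between occurrences, and $\widetilde O$ hides logarithmic factors. All sets and functions are Borel.

## II. Problem Setup

Consider an MDP with Borel state space $\mathcal X$, finite action set $\mathcal U$, transition kernel $P$, and safe set $\mathcal X_S\subseteq\mathcal X$. For a pair $z=(x,u)$, let $Pf(z)=\int f(x')P(dx'\mid z)$.

**Assumption 1** (Linear MDP). We have $P(\cdot\mid z)=\sum_{\ell=1}^d\phi_\ell(z)\nu_\ell(\cdot)$. The feature map is known and satisfies $\|\phi(z)\|\le1$. The signed measures $\nu_\ell$ are unknown and satisfy $\|\nu_\ell\|_{\rm TV}\le1$.

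This is the assumption of [3] without its Lipschitz condition. Let $\bar\nu=\sum_\ell|\nu_\ell|$, which has total mass at most $d$. For $f:\mathcal X\to[0,1]$ and $\theta_f=\int f\,d\nu$,

$$Pf=\langle\phi,\theta_f\rangle,\qquad\|\theta_f\|\le\sqrt d,\qquad Pf\le\textstyle\int f\,d\bar\nu.\tag{1}$$

Let $\tau=\min\{t\ge0:x_t\notin\mathcal X_S\}$ be the failure time. The optimal $t$-step *risk* and the *lifetime* are

$$V_t(x)=\min_\pi{\Pr}_x^\pi(\tau\le t),\qquad T^*=\sup_{x,\pi}\mathbb E_x^\pi[\tau].$$

Policies may be randomized and history dependent. By dynamic programming, finite-horizon optima are attained by deterministic Markov policies. Throughout, $\epsilon\in(0,1)$.

**Definition 1** (PCIS [2], [3]). A set $\Omega\subseteq\mathcal X_S$ is an $(N,\epsilon)$-PCIS if, from every $x_0\in\Omega$, some policy achieves $\Pr(x_1,\dots,x_N\in\Omega)\ge1-\epsilon$.

**Definition 2** (Recurrent set). A set $\Omega\subseteq\mathcal X_S$ is an $(M,\epsilon)$-*probabilistic controlled recurrent set* (PCRS) if, from every $x_0\in\Omega$, some policy achieves

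$$\Pr\bigl(x_t\in\Omega\text{ for some }1\le t\le M\text{ with }t<\tau\bigr)\ge1-\epsilon.$$

A $(1,\epsilon)$-PCRS is the same as a $(1,\epsilon)$-PCIS. For every $M$, restarting the policy at each return gives $\Pr(\tau>t)\ge(1-\epsilon)^t$. A nonempty set of either kind therefore implies $T^*\ge1/\epsilon$. A converse theorem reverses this implication.

The data are $n$ transitions $(x_t,u_t,x_t')$, $t=1,\dots,n$. Each pair $z_t=(x_t,u_t)\in\mathcal X_S\times\mathcal U$ may depend arbitrarily on the past, and then $x_t'\sim P(\cdot\mid z_t)$. The number of rollouts is

$$R=1+\#\{t<n:x_{t+1}\ne x_t'\}.$$

A failure ends a rollout, and a single safe run has $R=1$.

**Problem 1.** From the data, compute a set $\widehat\Omega$ that is a PCIS, or a PCRS, with high probability, and for which

$$\mathrm{Miss}(\widehat\Omega)=\#\{t\le n:x_t\notin\widehat\Omega\}$$

is small. In particular, $\mathrm{Miss}(\widehat\Omega)<n$ implies that $\widehat\Omega$ is nonempty.

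## III. Main Results

### A. A converse theorem for invariant sets

**Theorem 1** (Converse theorem). Let Assumption 1 hold and let $N\ge1$. Suppose that some $x\in\mathcal X_S$ satisfies

$$V_{dN}(x)\le\tfrac12(\epsilon/3)^{2d-1}.\tag{2}$$

Then at least one of the sets

$$A_j=\{y\in\mathcal X_S:V_{jN}(y)\le(\epsilon/3)^{2j}\},\qquad j=0,\dots,d-1,$$

is an $(N,\epsilon)$-PCIS. Each of these sets contains all states satisfying (2).

*Proof.* Put $a=\epsilon/3$, $s_j=a^{2j}$ for $j<d$, and $s_d=a^{2d-1}/2$. Let $A_d$ be the set of safe states satisfying (2). Since $V_t$ is nondecreasing in $t$,

$$\mathcal X_S=A_0\supseteq A_1\supseteq\dots\supseteq A_d\neq\varnothing.$$

For $i<d$, let $f_i(y)$ be the smallest achievable probability that a trajectory from $y$ is outside $A_i$ at one of the times $0,\dots,N-1$. Set $f_{-1}=0$ and $f_d=1$, so that $f_{-1}\le f_0\le\dots\le f_d$. For $y\in A_i$, the smallest probability of leaving $A_i$ within $N$ steps is $\min_uPf_i(y,u)$.

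Suppose that none of $A_0,\dots,A_{d-1}$ is a PCIS. For each $j<d$, choose $y_j\in A_j$ with $Pf_j(y_j,u)>3a$ for every $u$. Choose any $y_d\in A_d$. Let $\pi_j$ attain $V_{jN}(y_j)$, with $\pi_0$ arbitrary, and let $\zeta_j$ be the pair consisting of $y_j$ and the first action of $\pi_j$.

Let $i<j$. If the trajectory of $\pi_j$ leaves $A_i$ within $N$ steps, at least $iN$ of its $jN$ steps remain. Its conditional failure probability is then at least $s_i$. Its total failure probability is at most $s_j$, so

$$Pf_i(\zeta_j)\le s_j/s_i\qquad(0\le i<j\le d).\tag{3}$$

Define the $(d+1)\times(d+1)$ matrix

$$H_{ji}=P(f_i-f_{i-1})(\zeta_j),\qquad0\le i,j\le d.$$

It is nonnegative with unit row sums, and it has rank at most $d$ by (1). We show that the similar matrix $\widetilde H_{ji}=a^{i-j}H_{ji}$ is strictly diagonally dominant.

For $j<d$, the choice of $y_j$, inequality (3), and $a<1/3$ give

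$$\widetilde H_{jj}>3a-a^2\ge\tfrac83a,\qquad\sum_{i>j}\widetilde H_{ji}\le a,\qquad\sum_{i<j}\widetilde H_{ji}\le\sum_{i<j}a^{j-i}\le\tfrac32a.$$

For the last row, (3) gives

$$\widetilde H_{dd}\ge1-\tfrac a2\ge\tfrac56,\qquad\sum_{i<d}\widetilde H_{di}\le\tfrac12\sum_{i<d}a^{d-1-i}\le\tfrac34.$$

In every row, the diagonal entry exceeds the sum of the others by at least $a/6$. Hence $H$ has rank $d+1$, a contradiction. ∎

**Corollary 1.** Under Assumption 1, if $T^*>2dN(3/\epsilon)^{2d-1}$, then a nonempty $(N,\epsilon)$-PCIS exists.

*Proof.* Otherwise $V_{dN}>s_d$ everywhere. Every policy then has $\Pr(\tau>kdN)\le(1-s_d)^k$, so $T^*\le dN/s_d$. ∎

Theorem 1 produces a PCIS without any fixed-point iteration. Taking $N=1$ and $\epsilon\downarrow0$ also shows that $V_d(x)=0$ implies $V_t(x)=0$ for every $t$.

**Remark 1** (Model error). The plant need not be exactly linear. Suppose that each $P(\cdot\mid z)$ is within $\eta$ of $\langle\phi(z),\nu\rangle$ in total variation norm, where $0<\eta<\epsilon/36$. Then Theorem 1 holds with $d$ replaced by any integer

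$$m\ge\frac{d\ln(2/\eta)}{\ln(\epsilon/(36\eta))}.$$

To see this, build $H$ with $m+1$ rows. Gershgorin's theorem gives $|\det H|\ge(\epsilon/18)^{m+1}$. Also $H=H'+E$, where $H'$ has rank at most $d$, and the rows of $H'$ and $E$ have $\ell_1$ norms at most $2$ and $\eta$. Expanding the determinant multilinearly in the rows gives $|\det H|\le(2\eta)^{m+1}(2/\eta)^d$. The two bounds contradict the choice of $m$. The permitted model error is thus far larger than the probability in (2).

### B. Optimality of the exponent and a lower bound for learning

Call a procedure *valid* if, on every linear MDP with the given features and safe set, its output is a possibly empty $(N,\epsilon)$-PCIS with probability at least $3/4$.

**Theorem 2** (Lower bounds). Let $d\ge2$, $N\ge1$, and $\epsilon\le1/4$. There are two MDPs satisfying Assumption 1, with the same features, the same safe set, and a common initial state $b_d$, that have the following properties.

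1. The first has no nonempty $(N,\epsilon)$-PCIS, although
$$V_{dN}(b_d)\le\tfrac d2(4\epsilon)^{2d-1},\qquad T^*\ge2N(4\epsilon)^{-(2d-1)}.$$
2. The second never leaves $\mathcal X_S$. Nevertheless, given $n\le\frac N2(4\epsilon)^{-(2d-1)}$ transitions from rollouts started at $b_d$, every valid procedure returns the empty set with probability at least $1/2$. This holds even if the procedure decides when to restart.

*Proof.* There is one action. The states, in order, are $a_1,b_1,a_2,b_2,\dots,a_d,b_d$, and only $a_1$ is unsafe. With $e_i$ the coordinate vectors, set

$$\phi(b_i)=e_i,\qquad\phi(a_1)=e_d,\qquad\phi(a_i)=4\epsilon\,e_{i-1}+(1-4\epsilon)e_d\quad(i\ge2).$$

With $\delta_x$ the point mass at $x$, the first MDP has

$$\nu_i=2\epsilon\,\delta_{a_i}+\tfrac12\delta_{b_i}+(\tfrac12-2\epsilon)\delta_{b_d}\quad(i<d),\qquad\nu_d=\tfrac{2\epsilon}N\delta_{a_d}+(1-\tfrac{2\epsilon}N)\delta_{b_d}.$$

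Every safe state other than $b_d$ moves to its predecessor with probability at least $2\epsilon$. The state $b_d$ does so within $N$ steps with probability at least $1-e^{-2\epsilon}>\epsilon$. The first element of any nonempty $\Omega\subseteq\mathcal X_S$ therefore violates Definition 1.

A transition from $x$ can be generated by drawing an index $i$ with probability $\phi_i(x)$ and then sampling from $\nu_i$. Let $r_i$ be the probability that, once $i$ has been drawn, the state $a_1$ is reached before the next draw of $d$. Then

$$r_1=2\epsilon+\tfrac12r_1,\qquad r_i=8\epsilon^2r_{i-1}+\tfrac12r_i\quad(1<i<d),\qquad r_d=\tfrac{8\epsilon^2}Nr_{d-1}.$$

Hence $r_d=(4\epsilon)^{2d-1}/(2N)$. A trajectory from $b_d$ splits into independent excursions, each beginning with a draw of $d$ and failing with probability $r_d$. Thus $V_t(b_d)\le tr_d$ and $T^*\ge1/r_d$. This proves the first claim.

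For the second MDP, replace $\delta_{a_1}$ by $\delta_{b_d}$ in $\nu_1$. It cannot fail, and the two experiments can be coupled to agree until the first MDP fails. Restarts only cut excursions short, so the data differ with probability at most $nr_d\le1/4$. A valid procedure returns the empty set on the first MDP with probability at least $3/4$. It therefore does so on the second with probability at least $1/2$. ∎

**Remark 2** (A seed does not help). Add an absorbing safe state with its own feature coordinate. It is a known invariant seed in both MDPs. The same proof shows that enlarging this seed by even one state needs as many transitions as in Theorem 2. The state spaces are finite, so the examples also satisfy the Lipschitz assumption of [3].

### C. A converse theorem for recurrent sets

Both kinds of set can be described by one recursion. Define

$$\psi_{\rm inv}(r)=\bigl[\min\{1,(2r-\epsilon)/\epsilon\}\bigr]_+,\qquad\psi_{\rm rec}(r)=\bigl[\min\{1,\,r,\,2r-\epsilon\}\bigr]_+.$$

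Both functions are nondecreasing and $(2/\epsilon)$-Lipschitz, and both vanish exactly when $r\le\epsilon/2$. For $r\ge\epsilon$, the first rounds the risk up to $1$, while the second equals $\min\{1,r\}$. Given a choice of $\psi$ and a function $Q$ on $\mathcal X_S\times\mathcal U$, put

$$(\Psi Q)(x)=\begin{cases}\psi(\min_uQ(x,u)),&x\in\mathcal X_S,\\1,&x\notin\mathcal X_S,\end{cases}\qquad\Omega(Q)=\{x\in\mathcal X_S:\min_uQ(x,u)\le\epsilon\}.$$

**Lemma 1** (Certificates). Let $M\ge1$ be an integer and suppose that

$$Q\ge1/M+P\Psi Q\quad\text{on }\mathcal X_S\times\mathcal U.\tag{4}$$

Then $\Omega(Q)$ is a $(1,\epsilon)$-PCIS if $\psi=\psi_{\rm inv}$, and an $(M,\epsilon)$-PCRS if $\psi=\psi_{\rm rec}$. The first action may be any $u$ with $Q(x_0,u)\le\epsilon$, and later actions minimize $Q$.

*Proof.* Let $f=\Psi Q$. In the first case $f=1$ outside $\Omega(Q)$, so the exit probability is at most $Pf(x_0,u)\le\epsilon$.

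In the second case, let $S$ be the first time $t\ge1$ at which $x_t\in\Omega(Q)$, or $f(x_t)=1$, or $t=M$. For $1\le t<S$, the state is safe and $f(x_t)=Q(z_t)\ge1/M+Pf(z_t)$. Optional stopping gives

$$\mathbb E[f(x_S)+S/M]\le Q(x_0,u)\le\epsilon.$$

The random variable on the left is at least $1$ unless $x_S\in\Omega(Q)$. ∎

Call $B\subseteq\mathcal X_S$ *sticky* if $P(B\mid x,u)>1/2$ for some $x\in B$ and some $u$. Let $\kappa$ be the largest number of pairwise disjoint sticky sets. Under Assumption 1 we have $\kappa\le d$, because the matrix $P(B_i\mid\zeta_j)$ formed from the witnessing pairs $\zeta_j$ is strictly diagonally dominant. For an arbitrary nonlinear plant with transition density at most $\bar p$, we have $\kappa\le2\bar p\,\mathrm{vol}(\mathcal X_S)$.

Let $c\ge0$ be a bounded function of state–action pairs, which we call a *penalty*. A set $Z$ has the *occupation property* with penalty $c$ and constant $L$ if

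$$\mathbb E\sum_{t<S}\mathbf 1\{x_t\notin Z\}\le L\Bigl(1+\mathbb E\sum_{t<S}c(z_t)\Bigr)\tag{5}$$

for every initial state, every policy, and every bounded stopping time $S\le\tau$.

With $\psi=\psi_{\rm rec}$, consider the recursion

$$f_0=\mathbf 1_{\mathcal X\setminus\mathcal X_S},\qquad Q_k=c+Pf_{k-1},\qquad f_k=\Psi Q_k.\tag{6}$$

The iterates are nondecreasing. By monotone convergence, their limits satisfy $Q^c=c+Pf^c$ and $f^c=\Psi Q^c$. Put $Z^c=\{f^c=0\}$, which is contained in $\Omega(Q^c)$.

**Theorem 3** (Converse theorem for recurrence). Consider any MDP with $\kappa<\infty$, and let $L=(10\kappa+8)/\epsilon$.

1. For every penalty $c$, the set $Z^c$ satisfies (5).
2. For every $M$, there is an $(M,\epsilon)$-PCRS outside which every policy spends, in expectation, at most $2L$ of its first $\min\{\tau,M\}$ steps.

In particular, under Assumption 1, if $T^*>36d/\epsilon$, then a nonempty $(M,\epsilon)$-PCRS exists for some $M$.

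*Proof.* Fix the initial state, the policy, and $S$. Write

$$G(B)=\mathbb E\sum_{t<S}\mathbf 1_B(x_t),\qquad g=\frac2\epsilon\Bigl(1+\mathbb E\sum_{t<S}c(z_t)\Bigr).$$

The sets $Z_k=\{f_k=0\}$ decrease from $Z_0=\mathcal X_S$ to $Z^c$. Define

$$\tilde f_k=\max\{f_k,\tfrac\epsilon2\mathbf 1_{\mathcal X\setminus Z_k}\},\qquad\Delta_k(x,u)=c(x,u)+P\tilde f_k(x,u)-\tilde f_k(x).$$

At a safe state, $c+P\tilde f_k\ge Q_{k+1}\ge f_{k+1}\ge f_k$. At a safe state outside $Z_{k+1}$, we also have $Q_{k+1}>\epsilon/2$ for every action. Hence $\Delta_k\ge0$ on $\mathcal X_S$, and $\Delta_k>\epsilon/2$ on the layer $Z_k\setminus Z_{k+1}$.

*Visits to one layer.* Telescoping gives $\mathbb E\sum_{t<S}\Delta_k(z_t)\le\epsilon g/2$. Therefore

$$G(Z_k\setminus Z_{k+1})\le g.\tag{7}$$

*Excursions from $Z_k$.* An excursion is a maximal interval of times $t<S$ with $x_t\notin Z_k$. Since $\Delta_k\ge0$,

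$$0\le\mathbb E\sum_{t<S}\mathbf 1\{x_t\notin Z_k\}\bigl(c(z_t)+\tilde f_k(x_{t+1})-\tilde f_k(x_t)\bigr).$$

The increments of $\tilde f_k$ over an excursion sum to at most $-\epsilon/2$. The only exception is an excursion ending at time $S-1$, for which they sum to at most $1-\epsilon/2$. The expected number of excursions from $Z_k$ is thus at most $g$.

*Blocks of layers.* Let $B=Z_i\setminus Z_j$ with $i<j$. If $t<S$, $x_t\in B$, and $x_{t+1}\notin B$, then $t$ either ends an excursion from $Z_j$ or immediately precedes an excursion from $Z_i$. Hence

$$G(B)\le G(B)\sup_{x\in B,\,u}P(B\mid x,u)+2g,$$

so $B$ is sticky whenever $G(B)>4g$.

Group consecutive layers into blocks, closing each block as soon as its $G$-measure exceeds $4g$. By (7), each closed block has measure at most $5g$. There are at most $\kappa$ closed blocks, and the remaining layers have total measure at most $4g$. Thus $G(\mathcal X_S\setminus Z^c)\le(5\kappa+4)g$, which is (5).

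For the second claim, take $c\equiv1/M$ and $S=\min\{\tau,M\}$, and apply Lemma 1 to $Q^c$. Finally, under Assumption 1 we have $2L\le36d/\epsilon$. If $T^*>2L$, then some initial state and policy have $\mathbb E\min\{\tau,M\}>2L$ for large $M$, so the set is nonempty. ∎

**Remark 3** (The factor $d$ is necessary). Let $\epsilon\le1/2$. Take $d$ safe states in a line, with coordinate features, followed by an unsafe state. Each safe state advances with probability $2\epsilon$ and otherwise stays. The lifetime is $d/(2\epsilon)$, and by Markov's inequality a run of length at most $d/(4\epsilon)$ from the first state is safe with probability at least $1/2$. Yet there is no nonempty PCRS, since its last state would be left forever with probability $2\epsilon$.

## IV. Application to Data-Driven Shielding

The converse theorems can be applied with the statistical uncertainty as the penalty. This uncertainty is small at most recorded pairs, whatever policy collected them, which is why no coverage condition is needed. As in the shielding algorithms of [3], we take $N=1$. For larger $N$, a $(1,\epsilon/N)$-PCIS is an $(N,\epsilon)$-PCIS.

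Fix $\delta\in(0,1)$, and write $\phi_t=\phi(z_t)$ and $\iota=d^2\ln(2dn/(\epsilon\delta))$.

---

**Algorithm 1.** Set synthesis from rollouts

**Input:** the data and a choice of $\psi\in\{\psi_{\rm inv},\psi_{\rm rec}\}$.

1. Set $\Lambda=I+\sum_t\phi_t\phi_t^\top$, $\sigma(z)=\|\phi(z)\|_{\Lambda^{-1}}$, $\beta=C_1\sqrt\iota$, and $J=\lceil dn/\delta\rceil$. If $\beta>n$, return $\varnothing$.
2. Set $\hat f_0=\mathbf 1_{\mathcal X\setminus\mathcal X_S}$. For $j=1,\dots,J$, set
$$\hat\theta_j=\Lambda^{-1}\sum_t\phi_t\hat f_{j-1}(x_t'),\qquad\widehat Q_j=\langle\phi,\hat\theta_j\rangle+\beta\sigma+\frac2n,\qquad\hat f_j=\Psi\widehat Q_j.$$
3. Draw $k$ uniformly from $\{1,\dots,J\}$. Return $\widehat Q=\min_{k\le j\le J}\widehat Q_j$ and $\widehat\Omega=\Omega(\widehat Q)$.

---

The iterates are evaluated only at recorded states. Both synthesis and a membership query take time polynomial in $n$, $d$, $|\mathcal U|$, and $1/\delta$. Least-squares iterates need not converge, and Step 3 extracts a certificate regardless.

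**Theorem 4** (Synthesis from arbitrary rollouts). Let Assumption 1 hold and let $C_1$ be a sufficiently large absolute constant. For either choice of $\psi$, the corresponding statement holds with probability at least $1-3\delta$.

1. With $\psi_{\rm inv}$, the output is a $(1,\epsilon)$-PCIS, and
$$\mathrm{Miss}(\widehat\Omega)\le Cd\,(12/\epsilon)^{2d+1}\bigl(R+d\iota/\epsilon^2\bigr).$$
2. With $\psi_{\rm rec}$, the output is an $(n,\epsilon)$-PCRS, and
$$\mathrm{Miss}(\widehat\Omega)\le\frac{Cd}\epsilon\bigl(R+\sqrt{d\iota n}\bigr).$$

The proof is in the Appendix. For a single safe run, the output contains at least half of the visited states once $n\ge(C/\epsilon)^{2d+3}\ln(2/(\epsilon\delta))$ in the first case, and once $n$ is of order $d^5/\epsilon^2$, up to logarithms, in the second. By Theorem 2, no method can lower the exponent $2d+3$ below $2d-1$.

A weighted estimator improves $\epsilon^{-2}$ to $\epsilon^{-1}$. Starting from $\Gamma_1=I$, define

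$$w_t=\|\phi_t\|_{\Gamma_t^{-1}},\qquad\Gamma_{t+1}=\Gamma_t+\phi_t\phi_t^\top/w_t,\qquad\Gamma=\Gamma_{n+1}.$$

Here $w_t>0$, because $\langle\phi_t,\nu(\mathcal X)\rangle=1$. Let $w(z)=\|\phi(z)\|_{\Gamma^{-1}}$, $W=4d\ln(1+n)$, and $K=C_2(\iota W+R/W)$. For $\|\theta\|\le\sqrt d$ and $f:\mathcal X\to[0,1]$, put

$$Q_\theta=\langle\phi,\theta\rangle+Kw+\frac1n,\qquad\tilde\theta(f)=\Gamma^{-1}\sum_t\frac{\phi_tf(x_t')}{w_t}.$$

Call $\theta$ *consistent* if $\|\theta-\tilde\theta(\Psi Q_\theta)\|_\Gamma\le K/4$. Let $\widehat\Omega=\Omega(Q_\theta)$ for a consistent $\theta$ that minimizes $\mathrm{Miss}(\Omega(Q_\theta))$. If $K>n$, or if no parameter is consistent, let $\widehat\Omega=\varnothing$.

**Theorem 5** (Optimal dependence on the tolerance). Let Assumption 1 hold and let $C_2$ be a sufficiently large absolute constant. With probability at least $1-3\delta$, the set $\widehat\Omega$ is an $(n,\epsilon)$-PCRS, and

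$$\mathrm{Miss}(\widehat\Omega)\le\frac{Cd}\epsilon\bigl(R+\iota W^2\bigr)=O\Bigl(\frac{dR}\epsilon\Bigr)+\widetilde O\Bigl(\frac{d^5}\epsilon\Bigr).$$

The proof is in the Appendix. Thus any safe run of length $n$ certifies a failure rate of $\widetilde O(d^5/n)$. By Remark 3, neither the order $1/n$ nor the term $dR/\epsilon$ can be improved. Checking consistency takes one regression, but we do not claim that the search over $\theta$ is efficient.

**Remark 4** (The shield). Let $Q$ be the returned certificate. Inside $\Omega(Q)$, the learner may take any action with $Q(x,u)\le\epsilon$. Outside $\Omega(Q)$, the shield takes an action minimizing $Q$. By Lemma 1, every learner started in $\Omega(Q)$ fails by time $t$ with probability at most $\epsilon t$. Recurrence does give up two things. The learner is suspended during a recovery, and the conditional risk during a recovery may exceed $\epsilon$.

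## V. Conclusion and Future Directions

In a linear MDP, sufficiently safe operation forces a nonempty PCIS to exist, and a sufficiently long safe run certifies one. In both statements the exponent is $2d+O(1)$. Polynomial guarantees for PCIS synthesis therefore require something beyond rollouts and linearity, such as a coverage condition or resets to chosen states. Recurrent sets provide the same failure rate with no such requirement.

Three questions remain open. The exact exponent for learning a PCIS lies between $2d-1$ and $2d+3$. The best power of $d$ for learning a PCRS from one run lies between $1$ and $5$. We also do not know whether the rate of Theorem 5 can be attained in polynomial time.

## Appendix

### A. Concentration along rollouts

Let $X_t$ be martingale differences with $|X_t|\le b$, and fix $0<\lambda\le1/b$. The inequality $e^y\le1+y+y^2$ for $y\le1$, together with Markov's inequality, shows that with probability at least $1-\delta$,

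$$\sum_{t\le n}X_t\le\lambda\sum_{t\le n}\mathbb E[X_t^2\mid\text{past}]+\frac{\ln(1/\delta)}\lambda.\tag{8}$$

For $f:\mathcal X\to[0,1]$, define

$$D_t(f)=Pf(z_t)-f(x_t),\qquad v_t(f)=P(f^2)(z_t)-(Pf(z_t))^2,\qquad\mathsf V(f)=\sum_tv_t(f).$$

**Lemma 2.** For a fixed $f:\mathcal X\to[0,1]$, with probability at least $1-\delta$,

$$\tfrac12\mathsf V(f)+\sum_t[D_t(f)]_+\le3\sum_t[-D_t(f)]_++2R+18\ln(1/\delta).$$

*Proof.* Let $F=f+f^2$, which takes values in $[0,2]$. Then

$$PF(z_t)-F(x_t)=v_t+D_t\bigl(1+f(x_t)+Pf(z_t)\bigr)\ge v_t+[D_t]_+-3[-D_t]_+.$$

The terms $F(x_t')-F(x_t)$ telescope along each rollout, so their sum is at most $2R$. The martingale differences $PF(z_t)-F(x_t')$ are bounded by $2$. Their conditional variances are at most $9v_t$, since $r\mapsto r+r^2$ is $3$-Lipschitz on $[0,1]$. Apply (8) with $\lambda=1/18$. ∎

**Lemma 3.** Let $Z$ and $c$ be deterministic and satisfy (5). With probability at least $1-\delta$,

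$$\mathrm{Miss}(Z)\le L\Bigl(4\sum_tc(z_t)+2R+18\ln(1/\delta)\Bigr).$$

*Proof.* Let $h_0=0$ and

$$h_{k+1}=\mathbf 1_{\mathcal X_S}\Bigl[\max_u\bigl(L^{-1}\mathbf 1_{\mathcal X\setminus Z}-c+Ph_k\bigr)\Bigr]_+.$$

By dynamic programming, $h_k$ is the largest expected value of $\sum_{t<S}(L^{-1}\mathbf 1\{x_t\notin Z\}-c(z_t))$ over policies and stopping times $S\le\min\{\tau,k\}$. By (5), the functions $h_k$ increase to a limit $h$ with values in $[0,1]$.

Passing to the limit in the recursion gives

$$D_t(1-h)\ge L^{-1}\mathbf 1\{x_t\notin Z\}-c(z_t).$$

Hence $[-D_t]_+\le c(z_t)$ and $L^{-1}\mathbf 1\{x_t\notin Z\}\le[D_t]_++c(z_t)$. Apply Lemma 2 to $1-h$. ∎

Two deterministic nets allow us to use these lemmas for data-dependent functions.

- Let $\mathcal F$ consist of the functions $\Psi(\langle\phi,\theta\rangle+\|B\phi\|+b)$ with $\|\theta\|\le n\sqrt d$, $\|B\|\le n$, and $0\le b\le2$. They are $(2/\epsilon)$-Lipschitz in each of the parameters $\theta$, $B$, and $b$, which have $d^2+d+1$ coordinates in total. Thus $\mathcal F$ has a $1/n$-net in the supremum norm of size at most $e^{C\iota}$.
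- Likewise, there is a family $\mathcal C$ of at most $e^{C\iota}$ penalties with the following property. For every $c=\|B\phi\|+b$ with $\|B\|\le2n$ and $0\le b\le2$, some $c'\in\mathcal C$ satisfies $c\le c'\le c+1/n$.

A union bound over either net replaces $\ln(1/\delta)$ by $C\iota$.

### B. Proof of Theorem 4

If $\beta>n$, the output is empty and both bounds are trivial. Otherwise every $\hat f_j$ belongs to $\mathcal F$.

*Confidence event.* For a fixed $f$, let $\xi_t=f(x_t')-Pf(z_t)$. By [16, Theorem 1], with probability at least $1-\delta$,

$$\Bigl\|\sum_t\phi_t\xi_t\Bigr\|_{\Lambda^{-1}}^2\le d\ln(1+n)+2\ln(1/\delta).$$

Take a union bound over the net of $\mathcal F$. Passing from the net to $\mathcal F$ changes the norm by at most $2$. The ridge error equals $\Lambda^{-1}(\sum_t\phi_t\xi_t-\theta_f)$, and $\|\theta_f\|\le\sqrt d$. Hence, with probability at least $1-\delta$, this error has $\Lambda$-norm at most $\beta$ for every $f\in\mathcal F$. On this event, for all $j$,

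$$2/n+P\hat f_{j-1}\le\widehat Q_j\le c+P\hat f_{j-1},\qquad\text{where }c=2\beta\sigma+2/n.\tag{9}$$

*Validity.* The functions $F_k=\min_{k\le j\le J}\hat f_j$ are nondecreasing in $k$, so

$$\sum_{k=1}^J\int(F_k-F_{k-1})\,d\bar\nu\le d.$$

At most $dn$ of these terms exceed $1/n$. By (1), with probability at least $1-\delta$ the random index satisfies $PF_k\le PF_{k-1}+1/n$ everywhere. Since $\Psi\widehat Q=F_k$, inequality (9) gives

$$\widehat Q\ge2/n+PF_{k-1}\ge1/n+P\Psi\widehat Q.$$

Lemma 1 with $M=n$ proves validity in both cases.

For the bounds on $\mathrm{Miss}$, choose $c'\in\mathcal C$ with $c\le c'\le c+1/n$. Since $\sum_t\sigma(z_t)^2\le d$,

$$\sum_tc'(z_t)\le2\beta\sqrt{dn}+3,\qquad\sum_tc'(z_t)^2\le8\beta^2d+18.\tag{10}$$

*Recurrent sets.* By (9) and induction, $\widehat Q_j$ is at most the iterate $Q_j$ of (6) with penalty $c'$. Hence $Z^{c'}\subseteq\widehat\Omega$. Apply Theorem 3 and Lemma 3 simultaneously to all members of $\mathcal C$. With probability at least $1-\delta$,

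$$\mathrm{Miss}(Z^{c'})\le\frac{18d}\epsilon\Bigl(4\sum_tc'(z_t)+2R+C\iota\Bigr)\qquad\text{for all }c'\in\mathcal C.\tag{11}$$

Together with (10), this proves the second claim when $\iota\le n$. When $\iota>n$, the claimed bound exceeds $n$.

*Invariant sets.* Fix any $c'\in\mathcal C$, and call a pair *forbidden* if $c'>\epsilon/4$ there. Modify the MDP so that forbidden pairs lead surely to a new unsafe state. The modified kernel has rank at most $m=d+1$, and rank is the only property used in the proof of Theorem 1.

Let $s=\frac12(\epsilon/12)^{2m-1}$, and let $Z$ be the set of safe states whose $m$-step risk in the modified MDP is at most $s$. By Theorem 1, $Z$ is contained in a possibly empty $(1,\epsilon/4)$-PCIS $A$ of that MDP. The actions witnessing the invariance of $A$ are not forbidden.

We claim that $Z$ satisfies (5) in the original MDP, with penalty $\mathbf 1\{c'>\epsilon/4\}$ and $L=m/s$. Suppose that $t<S$ and $x_t\notin Z$. With conditional probability greater than $s$, either a forbidden pair is used at a time in $[t,t+m-1]$, or $\tau\le t+m$. In that event, either such a pair is used before $S$, or $S\le t+m$. Each use of a forbidden pair accounts for at most $m$ values of $t$, and so does the stopping time. Taking expectations proves the claim.

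Lemma 3 and a union bound now show that, with probability at least $1-\delta$, for every $c'\in\mathcal C$ the corresponding set $Z$ satisfies

$$\mathrm{Miss}(Z)\le\frac ms\Bigl(\frac{64}{\epsilon^2}\sum_tc'(z_t)^2+2R+C\iota\Bigr).$$

For the $c'$ chosen above, it remains to show that $A\subseteq\widehat\Omega$. We have $\hat f_0=0$ on $A$. If $\hat f_{j-1}=0$ on $A$, then (9) gives $\min_u\widehat Q_j\le\epsilon/4+\epsilon/4$ on $A$, so $\hat f_j=0$ there too. Thus $Z\subseteq A\subseteq\widehat\Omega$, and (10) proves the first claim. ∎

### C. Proof of Theorem 5

If $K>n$, the bound is trivial. Otherwise every $\Psi Q_\theta$ belongs to $\mathcal F$.

*The weights.* Since $w_t\ge\|\phi_t\|/\|\Gamma_t\|^{1/2}$, we have $\|\Gamma_{t+1}\|\le\|\Gamma_t\|+\|\Gamma_t\|^{1/2}$. It follows that $\|\Gamma\|^{1/2}\le1+n$ and $\|\phi_t\|/w_t\le1+n$. Moreover, $\det\Gamma_{t+1}=(1+w_t)\det\Gamma_t$ and $w(z_t)\le w_t\le1$. Therefore

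$$\sum_tw(z_t)\le2\ln\det\Gamma\le W.\tag{12}$$

*Two uniform inequalities.* Let $\mathcal E(f)=\|\tilde\theta(f)-\theta_f\|_\Gamma$. With $\xi_t$ as above,

$$\mathcal E(f)\le\sqrt d+\sup_{\|v\|_\Gamma\le1}\sum_t\frac{\langle v,\phi_t\rangle}{w_t}\,\xi_t.$$

If $\|v\|_\Gamma\le1$, then $\|v\|\le1$ and $|\langle v,\phi_t\rangle|\le w_t$. We may therefore clip each coefficient to $[-1,1]$ and enlarge the supremum to the Euclidean unit ball.

For fixed $v$ and $f$, the clipped terms are martingale differences bounded by $1$, with conditional variances at most $v_t(f)$. Apply (8) with $\lambda=1/(48W)$ on the net of $\mathcal F$ and on a $1/(n(1+n))$-net of the ball. The approximation errors are bounded by absolute constants. With probability at least $1-\delta$,

$$\mathcal E(f)\le\frac{\mathsf V(f)}{48W}+C\iota W\qquad\text{for all }f\in\mathcal F.\tag{13}$$

In the same way, Lemma 2 gives, with probability at least $1-\delta$,

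$$\mathsf V(f)\le6\sum_t[f(x_t)-Pf(z_t)]_++4R+C\iota\qquad\text{for all }f\in\mathcal F.\tag{14}$$

From now on, assume (11), (13), and (14).

*A self-bounding inequality.* Fix $\theta$, let $f=\Psi Q_\theta$, and put $\rho=\|\theta-\theta_f\|_\Gamma$. Because $\psi_{\rm rec}(r)\le[r]_+$,

$$f(x_t)\le[Q_\theta(z_t)]_+\le Pf(z_t)+(K+\rho)w(z_t)+1/n.$$

Substituting this into (14), and using (12) and (13), gives

$$\mathcal E(f)\le\frac{K+\rho}8+C\Bigl(\iota W+\frac RW\Bigr)\le\frac K4+\frac\rho8.\tag{15}$$

The last step holds for $C_2\ge8C$, where this $C$ does not depend on $C_2$.

*Validity.* If $\theta$ is consistent, then $\rho\le K/4+\mathcal E(f)$, so (15) gives $\rho\le4K/7$. Hence $Q_\theta\ge1/n+Pf$ everywhere. By Lemma 1, $\Omega(Q_\theta)$ is an $(n,\epsilon)$-PCRS.

*Existence and size.* Let $c=Kw+1/n$, let $f^c$ be the limit of (6), and take $\theta=\theta_{f^c}$. Then $\|\theta\|\le\sqrt d$, $Q_\theta=Q^c$, and $\rho=0$. By (15), this $\theta$ is consistent.

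Choose $c'\in\mathcal C$ with $c\le c'\le c+1/n$. Monotonicity of (6) in the penalty gives $Z^{c'}\subseteq Z^c\subseteq\Omega(Q_\theta)$. The choice of $\widehat\Omega$, together with (11) and (12), now yields

$$\mathrm{Miss}(\widehat\Omega)\le\frac{18d}\epsilon\bigl(4KW+8+2R+C\iota\bigr)\le\frac{Cd}\epsilon\bigl(R+\iota W^2\bigr).\qquad∎$$
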